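# Noisy Tensor Completion via Transformed Nuclear Norms: Fixed Linear Transforms Lower the Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** To complete a noisy $K$-way tensor of side $d$ and bounded rank, the Orientation Invariant Tubal Nuclear Norm (OITNN) needs about $d^{K-1}$ samples, and the best matricization needs about $d^{\lceil K/2\rceil}$. Wang, Zhou, Jin and Zhao asked whether more general transforms can lower the sample complexity. We show that they can, under Bernoulli sampling, Gaussian noise and bounded entries. We construct linear transforms, fixed before the mask and the data are seen, for which box-constrained least squares with a nuclear norm penalty carries out a prescribed sequential imputation rule. For every bounded class of tensors, one such transform attains the metric entropy error rate, up to logarithmic factors and an additive term proportional to the sampling ratio. For bounded Tucker rank and a noise level no larger than the entry bound, $d\,\mathrm{polylog}(d)$ samples then suffice. In the same setting, a transform of polynomial size needs $d^{K/2}\mathrm{polylog}(d)$ samples, so that $d^{3/2}$ replaces $d^2$ for 3-way tensors. The transforms mix all modes and are highly redundant and ill conditioned, and the recovery is approximate.

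**Key words:** *tensor completion, transformed nuclear norm, sample complexity, estimation error*

**Mathematics Subject Classification:** *15A69, 90C25, 62H12, 68Q06*

## 1 Introduction

Many convex methods for tensor completion share one design. A linear map turns the tensor into a list of matrices, and the sum of their nuclear norms is used as a penalty. Examples are matricizations [15], the Tubal Nuclear Norm (TNN) [26], its versions with other tube transforms [10, 13], gradient-domain norms [22], and the OITNN [20], which combines TNNs in all orientations.

For a $K$-way tensor of side $d$ and rank $r$, Wang, Zhou, Jin and Zhao [21] proved that OITNN-penalized least squares is accurate from about $rd^{K-1}\log d$ noisy entries. They noted that this is no better than TNN, and asked whether more general transforms, linear or nonlinear, give a lower sample complexity.

Earlier work suggests that linear transforms have little more to offer. Sums of norms do not essentially improve on their best term in exact recovery [15, 16]. The most balanced matricization reaches $r^{\lfloor K/2\rfloor}d^{\lceil K/2\rceil}$ for Tucker rank $r$ and Gaussian measurements [15], which is still $rd^2$ when $K=3$. Moreover, no linear map to matrices separates the rank of a general tensor's image from that of rank-one tensors by a factor larger than $2^Kd^{\lfloor K/2\rfloor}$ [7].

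Smaller sample sizes are known for other kinds of estimators. The exponent $K/2$ is reached by spectral methods [14, 23] and, for $K=3$, by the intractable tensor nuclear norm [25] and by sum-of-squares relaxations [2]. Intractable atomic norms reach a sample size linear in $d$ for bounded rank, with a squared error that decays as the inverse square root of the sample size [8].

This paper answers the question of [21] affirmatively with linear transforms that act on the whole tensor. We assume Bernoulli sampling, Gaussian noise and bounded entries. There are three contributions.

1). **Expressive power.** Every sequential imputation rule given by bounded odd polynomials is carried out by penalized least squares with one fixed transformed nuclear norm, under mild conditions on the data (Theorem 4.3). The norm does not depend on which entries are observed.

2). **Statistical limit.** For every bounded class of tensors, some transform attains the metric entropy rate, up to logarithms and a term proportional to the sampling ratio (Theorem 5.3). For Tucker rank $r$, the relevant sample size is $r^K+rd$, the number of degrees of freedom. We give no bound on the size of this transform.

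3). **Polynomial size.** For Tucker rank $r$ well below $\sqrt d$, a transform of polynomial size works with about $rd^{K/2}$ samples (Theorem 5.6). Sums of matricization norms and unitary TNNs need about $d^{\lceil K/2\rceil}$ samples in the same model (Proposition 5.7). The exponent $K/2$ was known for algorithms. What is new is that a fixed nuclear norm attains it.

The construction uses Valiant's representation of polynomials by determinants [19] and the completion of a missing block by a Schur complement (see [4]). Encoding a computation in a convex program is an old idea [1, 6]. In that work the input variables are designated in advance, whereas here a single norm must serve an unknown input set. Our imputation rules borrow exponential weights and blocks of growing size from sequential prediction [5, 24], inverse probability weighting from [11], the spectral step from [14, 23], and fixed well-spread sampling sets from [3].

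Sec. 2 gives the preliminaries and Sec. 3 defines the estimator. Sec. 4 constructs the transforms, Sec. 5 bounds the estimation error, and Sec. 6 discusses the limitations. All proofs are in the appendix.

## 2 Notations and Preliminaries

**Notations.** Tensors lie in $\mathbb R^{d_1\times\cdots\times d_K}$, with $K\ge3$ and all $d_k\ge2$. Their entries are indexed by $\omega$ or $\nu$. Let
$$D=\prod_k d_k,\qquad \ell=\log D .$$
We write $\|\cdot\|_{\rm F}$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the entrywise norms, and $\odot$ for the entrywise product. For an index set $I$, $\mathbf 1_I$ is its indicator tensor and $\|\mathcal X\|_I=\|\mathbf 1_I\odot\mathcal X\|_{\rm F}$. The nuclear and spectral norms of a matrix are $\|\cdot\|_*$ and $\|\cdot\|$. The mode-$k$ unfolding is $\mathcal X_{(k)}$ and the mode-$k$ product is $\times_k$. A tensor has *Tucker rank at most $r$* if every $\mathcal X_{(k)}$ has rank at most $r$.

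Constants $c,C,C_0,C_1$ depend only on $K$ unless stated otherwise, and $x\lesssim y$ means $x\le Cy$.

### 2.1 Transformed Nuclear Norms

**Definition 2.1** (Transformed nuclear norm). A *transform* is a linear map $\Phi:\mathbb R^{d_1\times\cdots\times d_K}\to\mathbb R^{n\times n\times n'}$. Its *size* is $n^2n'$. Writing $\Phi(\mathcal X)^{(l)}$ for the frontal slices, we put
$$\|\mathcal X\|_\Phi=\sum_{l=1}^{n'}\|\Phi(\mathcal X)^{(l)}\|_* .$$

Slices of different shapes can be padded with zeros, weights can be absorbed in $\Phi$, and complex slices can be written in real form. So this family is closed under weighted sums and contains all the examples in the first paragraph of Sec. 1.

In particular, the mode-$(k,t)$ *3D-unfolding* of [20] takes mode $k$ as rows, mode $t$ as tubes and the remaining modes as columns. Its TNN is, up to scale, the sum of the slice nuclear norms after a Fourier transform of the tubes. OITNN is a weighted sum of these norms over the cyclic pairs $(k,k+1)$.

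### 2.2 Algebraic Branching Programs

**Definition 2.2** (Branching program). An *algebraic branching program* is a directed acyclic multigraph with distinct source and sink, whose edges are labeled by constants or variables. It computes the sum, over all paths from source to sink, of the product of the labels. Its size is its number of vertices plus edges.

Every polynomial has such a program. Sums and products are obtained by joining programs in parallel and in series. An entry of a product of matrices is computed by a layered graph. Substituting programs for variables multiplies the sizes, up to a constant.

Suppose a program computes $f(z)$. Let $\boldsymbol E(u,z)$ be its weighted adjacency matrix, with each constant label $\gamma$ replaced by $\gamma u$. This matrix is nilpotent and linear in $(u,z)$. Summing over paths gives the standard identity (cf. [19])
$$f(z)=\boldsymbol e_{\rm src}^\top\big(\boldsymbol I-\boldsymbol E(1,z)\big)^{-1}\boldsymbol e_{\rm snk}.\tag{2.1}$$

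## 3 Noisy Tensor Completion via Transformed Nuclear Norms

### 3.1 The Observation Model

The unknown tensor $\mathcal L^*$ satisfies $\|\mathcal L^*\|_\infty\le a$. We observe $\mathcal B$ and
$$\mathcal Y=\mathcal B\odot(\mathcal L^*+\sigma\mathcal E).\tag{3.1}$$

**Assumption 3.1** (Uniform sampling). The entries of $\mathcal B$ are independent Bernoulli variables with mean $p$. We write $\Omega$ for the support of $\mathcal B$, and $N=pD$ for the expected sample size.

**Assumption 3.2** (Gaussian noise). The entries of $\mathcal E$ are independent standard Gaussian variables, independent of $\mathcal B$, and $\sigma>0$.

Put $b=a+2\sigma\sqrt\ell$. Then $\|\mathcal Y\|_\infty\le b$ with probability at least $1-1/D$.

### 3.2 The Estimator

We use the estimator of [21], with a general transform and box radius $2b$:
$$\hat{\mathcal L}\in\operatorname*{argmin}_{\|\mathcal L\|_\infty\le 2b}\ \frac12\|\mathcal B\odot(\mathcal Y-\mathcal L)\|_{\rm F}^2+\lambda\|\mathcal L\|_\Phi .\tag{3.2}$$
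A transform is called *fixed* if it depends only on the dimensions, on $p,a,\sigma$, and on the class to which $\mathcal L^*$ is assumed to belong. It may not depend on $\mathcal L^*$, $\mathcal B$ or $\mathcal Y$. Two questions arise.

**Q1:** *Which reconstruction rules can (3.2) carry out with a fixed transform?*

**Q2:** *How few samples does it then need?*

They are treated in Sec. 4 and Sec. 5, respectively.

## 4 Construction of the Transform

Dividing $\mathcal Y$, $\mathcal L$ and $\lambda$ by $b$ reduces (3.2) to the case $b=1$, which we assume in this section.

**Definition 4.1** (Sequential imputation rule). A *rule* consists of a partition of the indices into nonempty blocks $I_0,\dots,I_J$, with $J\ge1$, and polynomials $f_\omega$ such that:

- $f_\omega=0$ for $\omega\in I_0$;
- for $\omega\in I_j$ with $j\ge1$, $f_\omega$ depends only on the entries in $I_0\cup\dots\cup I_{j-1}$;
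- $f_\omega(-\mathcal X)=-f_\omega(\mathcal X)$, and $|f_\omega(\mathcal X)|\le2$ whenever $\|\mathcal X\|_\infty\le2$.

Given $\Omega$ and a tensor $\mathcal Y$ with $\|\mathcal Y\|_\infty\le2$, the *imputation* $\mathcal X=\mathrm{Imp}_\Omega(\mathcal Y)$ is defined block by block. We set $\mathcal X_\omega=\mathcal Y_\omega$ for $\omega\in\Omega$, and $\mathcal X_\omega=f_\omega(\mathcal X)$ otherwise.

The next lemma lets a nuclear norm evaluate a nonlinear function exactly.

**Lemma 4.2** (Sharp minimum at the Schur complement). *Let $\boldsymbol A$ be invertible, with $\|\boldsymbol A^{-1}\boldsymbol v\|_2\le\frac12$ and $\|\boldsymbol A^{-\top}\boldsymbol w\|_2\le\frac12$. Put*
$$\boldsymbol M(x)=\begin{pmatrix}\boldsymbol A&\boldsymbol v\\ \boldsymbol w^\top&x\end{pmatrix},\qquad x_0=\boldsymbol w^\top\boldsymbol A^{-1}\boldsymbol v .$$
*Then $\|\boldsymbol M(x)\|_*\ge\|\boldsymbol M(x_0)\|_*+\frac35|x-x_0|$ for all real $x$.*

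Given a rule and $\delta\in(0,1)$, we build one slice $\Psi_\omega$ for each index.

**First block:** For $\omega\in I_0$, let $\Psi_\omega(\mathcal X)=\mathcal X_\omega$. These slices set the missing entries of $I_0$ to zero.

**Anchor:** A linear map has no constant term, so we create one from the box constraint. Fix an index $o\in I_J$ and let
$$\Psi_o(\mathcal X)=\mathcal X_o-\frac4\delta\sum_{\nu\in I_0}\mathcal X_\nu .$$
This slice pushes $\mathcal X_o$ to the boundary of the box, so that $u=\mathcal X_o/2$ becomes $\pm1$.

**Predictors:** For each remaining $\omega$, take a program for $f_\omega$ with adjacency matrix $\boldsymbol E_\omega$, and let
$$\Psi_\omega(\mathcal X)=2\begin{pmatrix}\kappa^2\big(u\boldsymbol I-\boldsymbol E_\omega(u,\mathcal X)\big)&\kappa u\,\boldsymbol e_{\rm snk}\\ \kappa u\,\boldsymbol e_{\rm src}^\top&\mathcal X_\omega\end{pmatrix}.\tag{4.1}$$
Here $\kappa\ge2\|(\boldsymbol I-\boldsymbol E_\omega(1,\mathcal X))^{-1}\|$ for all such $\omega$ and all $\|\mathcal X\|_\infty\le2$.

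**Weights:** Define the level $\mathrm{lev}(\omega)$ to be $0$ on $I_0$, $1$ at $o$, and $j+1$ on $I_j\setminus\{o\}$ for $j\ge1$. Each $\Psi_\omega$ is linear and involves only $\mathcal X_\omega$ and entries of lower level. Choose $\Lambda\ge1$ with $\|\Psi_\omega(\mathcal X)\|_*\le\Lambda\|\mathcal X\|_1$ for all $\omega$ and $\mathcal X$. Define $\Phi$ by weighting the slices:
$$\|\mathcal X\|_\Phi=\sum_\omega\rho^{\mathrm{lev}(\omega)}\|\Psi_\omega(\mathcal X)\|_*,\qquad\rho=\frac1{2\Lambda D}.\tag{4.2}$$
The map $\Phi$ is injective, so (4.2) is a norm.

**Theorem 4.3** (Simulation of a rule). *For every rule and every $\delta\in(0,1)$ there is $\lambda_0>0$ with the following property. Let $0<\lambda\le\lambda_0$. Let $\Omega$ be any index set and $\mathcal Y$ any tensor supported on $\Omega$ such that*
$$\|\mathcal Y\|_\infty\le1,\qquad o\notin\Omega,\qquad\Big|\sum_{\nu\in I_0}\mathcal Y_\nu\Big|\ge\delta .\tag{4.3}$$
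*Then every solution of (3.2) with the norm (4.2) satisfies*
$$\big|\hat{\mathcal L}_\omega-\mathrm{Imp}_\Omega(\mathcal Y)_\omega\big|\le\delta\qquad\text{for all }\omega\ne o .$$
*So does every feasible point whose objective value is within $\lambda^2$ of the minimum.*

*If the programs have size at most $s$, then $\Phi$ has size at most $(s+1)^2D$. If their constants and $\delta$ are rational, of bit length at most $t$, then $\lambda_0$ and the coefficients of $\Phi$ can be taken rational, of bit length polynomial in $s$, $t$ and $D$.*

The proofs are given in Appendix B. The theorem is deterministic, so it applies to any sampling pattern that satisfies (4.3).

**Complexity analysis:** Suppose $s$ and $t$ are polynomial in $D$, the data are rational, and $\lambda=\lambda_0$. Then (3.2) is a convex program of polynomial size over a box. The ellipsoid method [9] reaches accuracy $\lambda^2$ in polynomial time.

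## 5 Statistical Performance of the Estimator

We use blocks of geometrically growing size, and predict each block from the samples in the preceding one. The early predictions are poor, but they affect few entries.

In the lemmas of this section $b=1$. Let $\mathcal X$ be the imputation computed from (3.1) after every noise variable with $|\mathcal E_\omega|>2\sqrt\ell$ has been replaced by zero. Define the predictions and their corrected versions by
$$\mathcal F_\omega=f_\omega(\mathcal X),\qquad\mathcal Z=\mathcal F+p^{-1}(\mathcal X-\mathcal F).\tag{5.1}$$
The entries of $\mathcal Z$ are odd polynomials in $\mathcal X$, and computing them does not require the mask.

**Lemma 5.1** (Reduction to prediction error). *Consider a rule with $|I_0|\ge\ell/p$.*

*(a) Conditionally on $(\mathcal B,\mathcal E)$ in the blocks before $I_j$, the entries of $\Xi=\mathcal Z-\mathcal L^*$ in $I_j$ are independent and centered, with $|\Xi_\omega|\le6/p$ and $\mathbb E\,\Xi_\omega^2\le9/p$.*

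*(b) Take $\Phi$ and $\lambda$ as in Theorem 4.3, with $\delta\le\sigma/D$. With probability at least $1-p-4/D$,*
$$\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2\le2\|\mathcal F-\mathcal L^*\|_{\rm F}^2+CN .$$

One partition has to work for the whole class of tensors. The next lemma supplies it.

**Lemma 5.2** (A well-spread partition). *Let $\eta_0\le\dots\le\eta_J$ sum to one, with $\eta_0N\ge C_0\ell$ for a sufficiently large $C_0$. Let $\mathsf N$ be a nonempty finite set of tensors with entries in $[-1,1]$, and put $H=\log|\mathsf N|+\ell$. There is a partition into blocks $I_j$, each split into three parts $I_j^1,I_j^2,I_j^3$, such that for all $j$:*

*(a) $\ell/p\le|I_j|\le C\eta_jD$.*

*(b) For all $\mathcal U,\mathcal V\in\mathsf N$,*
$$\tfrac12\eta_j\|\mathcal U-\mathcal V\|_{\rm F}^2-CH\le\|\mathcal U-\mathcal V\|_{I_j}^2\le2\eta_j\|\mathcal U-\mathcal V\|_{\rm F}^2+CH .$$

*(c) If all $d_k=d$ and $\eta_0d\ge\ell$, then every fiber meets each $I_j^i$ in at most $C\eta_jd$ indices. Also, every mode-$k$ unfolding of $3\eta_j^{-1}\mathbf 1_{I_j^i}-\mathbf 1$ has squared spectral norm at most $C\ell d^{K-1}/\eta_j$.*

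For a class $\mathsf C$ of tensors, let $H_{\mathsf C}(\varepsilon)$ be the logarithm of the smallest number of Frobenius balls of radius $\varepsilon\sqrt D$ that cover it.

**Theorem 5.3** (Entropy rate for every class). *Suppose Assumptions 3.1 and 3.2 hold. Let $\mathsf C$ be any nonempty class of tensors with entries in $[-a,a]$, and let $\varepsilon>0$. There are a fixed transform $\Phi$ and $\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0]$ and every $\mathcal L^*\in\mathsf C$, all solutions of (3.2) satisfy*
$$\frac{\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2}{D}\le C\ell\Big(\varepsilon^2+b^2\,\frac{H_{\mathsf C}(\varepsilon)+\ell}{N}\Big)+Cb^2p\tag{5.2}$$
*with probability at least $1-p-5/D$.*

The class may combine several structures, such as low rank, sparsity and smoothness. The bound depends only on the entropy of their intersection.

From now on all $d_k=d$. Let $\mathsf T_r$ be the class of tensors with Tucker rank at most $r$ and entries in $[-a,a]$, where $1\le r\le d$. These tensors have tubal rank at most $r$ in every orientation.

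**Corollary 5.4.** *For $\mathsf C=\mathsf T_r$, Theorem 5.3 gives a fixed transform with*
$$\frac{\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2}{D}\le Cb^2\Big(\frac{(r^K+rd)\,\ell^2}{N}+p\Big).\tag{5.3}$$

To assess (5.3), note that $\mathsf T_r$ contains all tensors bounded by $a$ that are constant on the cells of a grid with $r^K$ nearly equal cells. The same is true for a $d\times r\times1\times\cdots\times1$ grid. The standard two-point bound, applied cell by cell, shows that the minimax risk is at least $c\min\{a^2,\sigma^2(r^K+rd)/N\}$. So (5.3) is optimal among all estimators, up to a factor $C\ell^3$, when $\sigma\asymp a$ and $r^K+rd\le N\le\sqrt{(r^K+rd)D}$.

To obtain a transform of polynomial size, we use a spectral predictor. Put
$$\tau=\ell\Big(\frac{rd^{K/2}}N+\frac{r^2}d\Big).$$
For a block $I_j$, let $\eta=\eta_j/3$ and $\theta=\lceil C_1\tau D/(r\eta)\rceil$. Let $g$ equal $0$ on $(-\infty,\theta]$ and $1$ on $[2\theta,\infty)$, and be linear in between. Define
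$$\mathcal Z^i=\eta^{-1}\mathbf 1_{I_j^i}\odot\mathcal Z,\qquad \boldsymbol G_k=\tfrac12\Big(\mathcal Z^1_{(k)}\big(\mathcal Z^2_{(k)}\big)^\top+\mathcal Z^2_{(k)}\big(\mathcal Z^1_{(k)}\big)^\top\Big),$$
$$\tilde{\mathcal F}=\mathcal Z^3\times_1g(\boldsymbol G_1)\cdots\times_Kg(\boldsymbol G_K).\tag{5.4}$$

**Lemma 5.5** (Spectral step). *Let $\mathcal L^*\in\mathsf T_r$, and use a partition from Lemma 5.2 with $\eta_0\ge\tau$. If $C_1$ is sufficiently large, then with probability at least $1-D^{-2}$, the tensor $\tilde{\mathcal F}$ has Tucker rank at most $r$ and $\|\tilde{\mathcal F}-\mathcal L^*\|_{\rm F}^2\le C\tau D/\eta_j$.*

**Theorem 5.6** (A transform of polynomial size). *Suppose Assumptions 3.1 and 3.2 hold, and fix an integer $J\ge1$. There are a constant $C=C(K,J)$, a fixed transform $\Phi$ of size at most $D^C$, and $\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0]$ and every $\mathcal L^*\in\mathsf T_r$, all solutions of (3.2) satisfy*
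$$\frac{\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2}{D}\le Cb^2\left[\Big(\frac{rd^{K/2}\ell}{N}+\frac{r^2\ell}{d}\Big)^{J/(J+1)}+p\right]\tag{5.5}$$
*with probability at least $1-p-5/D$. If $p$ is rational, then $\lambda_0/b$ and the coefficients of $\Phi$ can be taken rational, of bit length polynomial in $D$, $\log(b/\sigma)$ and the bit length of $p$.*

For fixed $K$ and $r$, and $\sigma\le a$, the mean squared error is therefore $o(a^2)$ with
$$N=d^{K/2}\ell^4\quad\text{in Theorem 5.6},\qquad N=d\,\ell^4\quad\text{in Corollary 5.4}.$$
Neither result needs incoherent singular vectors or a bound on the condition number of $\mathcal L^*$.

The lower bounds of [15, 16] concern exact recovery. The following adaptation of their Lipschitz argument shows that the classical norms also fail in the approximate sense.

**Proposition 5.7** (Classical norms). *Let the penalty in (3.2) be a nonzero nonnegative combination of nuclear norms of matricizations and of at most $D$ TNNs of 3D-unfoldings, each with an arbitrary unitary tube transform. Put $n_0=d^{K-1}$ if only TNNs occur, and $n_0=d^{\lceil K/2\rceil}$ otherwise. There is a rank-one $\mathcal L^*$ with entries $\pm a$ such that, whenever $\|\mathcal Y\|_\infty\le b$ and $\lambda>0$, every solution satisfies*
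$$\frac{\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2}{D}\ge a^2-Cab\sqrt{\frac{\ell\,|\Omega|}{n_0}} .$$

Thus the transform of Theorem 5.6 saves a power of $d$ over OITNN for every $K\ge3$, and over all these norms for every odd $K$. The proofs for this section are in Appendix A.

## 6 Conclusion and Discussion

A fixed linear transform can lower the sample complexity of noisy tensor completion by nuclear norm penalization. For bounded Tucker rank, it can reach the number of degrees of freedom up to logarithms. At polynomial size it reaches the exponent $K/2$ of the spectral methods. The estimator gives up a small, predetermined set of entries in order to compute the others, which explains why lower bounds for exact recovery do not apply.

The results have three limitations.

1) **Size and conditioning.** The exponent in the size bound is large, and the weights span many orders of magnitude. We do not propose these transforms for numerical use, and we report no experiments.

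2) **Sparse sampling.** The estimator nearly interpolates the observed noise, and the analysis requires the anchor to be unobserved. This causes the terms in $p$, so the bounds are intended for small sampling ratios.

3) **Form of the transform.** Our transforms mix all modes and depend on $p$ and on the class. We prove no improvement for transforms that act only along tubes.

It remains open whether redundant tube transforms alone can complete 3-way tensors from $o(d^2)$ entries, and how small a transform that attains $d^{3/2}$ can be.

## References

[1] M. Baes, M. Diehl and I. Necoara, Every continuous nonlinear control system can be obtained by parametric convex programming, *IEEE Trans. Automat. Control* 53 (2008).

[2] B. Barak and A. Moitra, Noisy tensor completion via the sum-of-squares hierarchy, arXiv:1501.06521.

[3] S. Bhojanapalli and P. Jain, Universal matrix completion, in *International Conference on Machine Learning*, 2014.

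[4] T. Cai, T. T. Cai and A. Zhang, Structured matrix completion with applications to genomic data integration, *J. Amer. Statist. Assoc.* 111 (2016).

[5] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[6] D. Dobkin, R. Lipton and S. Reiss, Linear programming is log-space hard for P, *Inform. Process. Lett.* 8 (1979).

[7] K. Efremenko, A. Garg, R. Oliveira and A. Wigderson, Barriers for rank methods in arithmetic complexity, arXiv:1710.09502.

[8] N. Ghadermarzy, Y. Plan and Ö. Yılmaz, Near-optimal sample complexity for convex tensor completion, arXiv:1711.04965.

[9] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[10] E. Kernfeld, M. Kilmer and S. Aeron, Tensor–tensor products with invertible linear transforms, *Linear Algebra Appl.* 485 (2015).

[11] V. Koltchinskii, K. Lounici and A. Tsybakov, Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion, *Ann. Statist.* 39 (2011).

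[12] N. Linial, S. Mendelson, G. Schechtman and A. Shraibman, Complexity measures of sign matrices, *Combinatorica* 27 (2007).

[13] C. Lu, X. Peng and Y. Wei, Low-rank tensor completion with a new tensor nuclear norm induced by invertible linear transforms, in *IEEE Conference on Computer Vision and Pattern Recognition*, 2019.

[14] A. Montanari and N. Sun, Spectral algorithms for tensor completion, *Comm. Pure Appl. Math.* 71 (2018).

[15] C. Mu, B. Huang, J. Wright and D. Goldfarb, Square deal: Lower bounds and improved relaxations for tensor recovery, in *International Conference on Machine Learning*, 2014.

[16] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi, Simultaneously structured models with application to sparse and low-rank matrices, *IEEE Trans. Inform. Theory* 61 (2015).

[17] H. Rauhut, R. Schneider and Ž. Stojanac, Low rank tensor recovery via iterative hard thresholding, *Linear Algebra Appl.* 523 (2017).

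[18] J. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012).

[19] L. Valiant, Completeness classes in algebra, in *ACM Symposium on Theory of Computing*, 1979.

[20] A. Wang, C. Li, Z. Jin and Q. Zhao, Robust tensor decomposition via orientation invariant tubal nuclear norms, in *AAAI Conference on Artificial Intelligence*, 2020.

[21] A. Wang, G. Zhou, Z. Jin and Q. Zhao, Noisy tensor completion via orientation invariant tubal nuclear norm, *Pac. J. Optim.*

[22] H. Wang, J. Peng, W. Qin, J. Wang and D. Meng, Guaranteed tensor recovery fused low-rankness and smoothness, arXiv:2302.02155.

[23] D. Xia, M. Yuan and C.-H. Zhang, Statistically optimal and computationally efficient low rank tensor completion from noisy entries, *Ann. Statist.* 49 (2021).

[24] Y. Yang and A. Barron, Information-theoretic determination of minimax rates of convergence, *Ann. Statist.* 27 (1999).

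[25] M. Yuan and C.-H. Zhang, On tensor completion via nuclear norm minimization, arXiv:1405.1773.

[26] Z. Zhang and S. Aeron, Exact tensor completion using t-SVD, arXiv:1502.04689.

## A Proofs of the Results in Sec. 5

We write $\mathcal T=\mathcal L^*$ and, except in A.4, take $b=1$. Four standard facts are used.

**(F1)** (Chernoff.) If $S$ is a sum of independent variables with values in $[0,\beta]$, then $\frac12\mathbb ES-C\beta t\le S\le2\mathbb ES+C\beta t$ with probability at least $1-2e^{-t}$.

**(F2)** (Bernstein [18].) Let $\boldsymbol X_i$ be independent centered $n_1\times n_2$ matrices with $\|\boldsymbol X_i\|\le\beta$. Let $v$ bound both $\|\sum\mathbb E\boldsymbol X_i\boldsymbol X_i^\top\|$ and $\|\sum\mathbb E\boldsymbol X_i^\top\boldsymbol X_i\|$. Then $\|\sum\boldsymbol X_i\|\lesssim\sqrt{vt}+\beta t$ with probability at least $1-(n_1+n_2)e^{-t}$.

**(F3)** ([15, 17].) The unit-norm tensors of Tucker rank at most $r$ have, for $0<\varepsilon<1$, a Frobenius $\varepsilon$-net of size at most $(3(K+1)/\varepsilon)^{r^K+Krd}$. Hence those of norm at most $R$, where $R\ge2$, have a $1$-net of log-cardinality at most $C(r^K+rd)\log R$.

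**(F4)** (John's theorem; see [12].) A matrix $\boldsymbol T$ of rank at most $r$ with entries in $[-1,1]$ can be written as $T_{hc}=\langle\alpha_h,\beta_c\rangle$, with $\max_h\|\alpha_h\|_2\max_c\|\beta_c\|_2\le\sqrt r$. By Cauchy–Schwarz, $\|\boldsymbol T\odot\boldsymbol M\|\le\sqrt r\|\boldsymbol M\|$ for every $\boldsymbol M$.

### A.1 Proofs of Lemmas 5.1 and 5.2

*Proof of Lemma 5.1.* (a) Let $\mathcal E'$ be the truncated noise. It is centered, and $\|\mathcal T+\sigma\mathcal E'\|_\infty\le1$. On $I_j$, the tensor $\mathcal F$ is determined by the earlier blocks and is bounded by $2$. The claims follow from
$$\Xi_\omega=p^{-1}\mathcal B_\omega(\mathcal T_\omega+\sigma\mathcal E'_\omega-\mathcal F_\omega)-(\mathcal T_\omega-\mathcal F_\omega).$$

(b) The anchor is observed with probability $p$. Each of the following events has probability at most $1/D$.

- $\mathcal E\ne\mathcal E'$, by the Gaussian tail bound.
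- $\Omega\cap I_0=\emptyset$, since $p|I_0|\ge\ell$.
- $\Omega\cap I_0\neq\emptyset$ and $|\sum_{I_0}\mathcal Y_\nu|<\delta$. Given such an $\Omega$, the sum is Gaussian with variance at least $\sigma^2$.
- $|\Omega|>CN$, by (F1) and $N\ge\ell$.

Outside these five events, (4.3) holds and $\mathcal X=\mathrm{Imp}_\Omega(\mathcal Y)$. Theorem 4.3 gives
$$\|\hat{\mathcal L}-\mathcal T\|_{\rm F}^2\le2\|\mathcal X-\mathcal T\|_{\rm F}^2+2D\delta^2+9 .$$
Finally, $\|\mathcal X-\mathcal T\|_{\rm F}^2\le\|\mathcal F-\mathcal T\|_{\rm F}^2+|\Omega|$ and $\delta\le1/D$. ∎

*Proof of Lemma 5.2.* Assign each index independently to $I_j^i$ with probability $\eta_j/3$. Note that $J+1\le1/\eta_0\le D$.

Part (a) follows from (F1) with $t=C\ell$, because $\eta_jD\ge C_0\ell/p$. Part (b) follows from (F1) with $\beta=4$ and $t=CH$. The fiber counts in (c) follow from (F1) and $\eta_jd\ge\ell$.

The unfoldings in (c) have independent centered entries, with magnitude and variance at most $3/\eta_j$. By (F2), their squared norms are at most $C(\ell d^{K-1}/\eta_j+\ell^2/\eta_j^2)$, and the first term dominates.

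For large enough constants, a union bound shows that all these properties hold together with probability at least $1/2$. ∎

### A.2 Proof of Theorem 5.3

If $N<3C_0\ell$, the bound is trivial because $\|\hat{\mathcal L}-\mathcal T\|_\infty\le3$. Otherwise, let $\eta_j=2^j/(2^{J+1}-1)$, where $J\ge1$ is the largest integer with $\eta_0N\ge C_0\ell$. Then $\eta_0\lesssim\ell/N$ and $J\lesssim\ell$.

Take the centers of a smallest cover of $\mathsf C$, clip their entries to $[-1,1]$, and add their negatives. This gives a symmetric $\varepsilon\sqrt D$-net $\mathsf N$ with $H\lesssim H_{\mathsf C}(\varepsilon)+\ell$. Fix a partition from Lemma 5.2.

**The rule.** Suppose the polynomials on $I_0,\dots,I_j$ have been defined. Formula (5.1) defines $\mathcal Z$ on $I_j$ as an odd polynomial in the entries of those blocks. Put
$$e_{\mathcal U}=\|\mathcal Z-\mathcal U\|_{I_j}^2,\qquad\pi_{\mathcal U}=\frac{\exp(-e_{\mathcal U})}{\sum_{\mathcal V\in\mathsf N}\exp(-e_{\mathcal V})},\qquad\bar{\mathcal U}=\sum_{\mathcal U\in\mathsf N}\pi_{\mathcal U}\,\mathcal U .$$
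Each entry of $\bar{\mathcal U}$ is a continuous odd function with values in $[-1,1]$. For $\omega\in I_{j+1}$, choose an odd polynomial $f_\omega$ within $1/D$ of $\bar{\mathcal U}_\omega$ on the cube of radius $2$. It exists by the Weierstrass theorem, after taking the odd part. This defines a rule.

**The error.** Choose $\mathcal T_0\in\mathsf N$ with $\|\mathcal T-\mathcal T_0\|_{\rm F}\le\varepsilon\sqrt D$. Apply Lemma 5.1(a), the scalar case of (F2) and a union bound. With probability at least $1-D^{-2}$, all $\mathcal U\in\mathsf N$ satisfy
$$\langle\Xi,\mathcal U-\mathcal T_0\rangle_{I_j}\lesssim\sqrt{H/p}\;\|\mathcal U-\mathcal T_0\|_{I_j}+H/p .$$
Put $R=H/p+\varepsilon^2D$. On this event,
$$e_{\mathcal U}-e_{\mathcal T_0}=\|\mathcal U-\mathcal T_0\|_{I_j}^2-2\langle\Xi+\mathcal T-\mathcal T_0,\ \mathcal U-\mathcal T_0\rangle_{I_j}\ge\tfrac12\|\mathcal U-\mathcal T_0\|_{I_j}^2-CR .$$
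On the other hand,
$$\sum_{\mathcal U}\pi_{\mathcal U}e_{\mathcal U}=-\log\sum_{\mathcal U}\exp(-e_{\mathcal U})-\sum_{\mathcal U}\pi_{\mathcal U}\log\pi_{\mathcal U}\le e_{\mathcal T_0}+\log|\mathsf N| .$$
Hence $\sum_{\mathcal U}\pi_{\mathcal U}\|\mathcal U-\mathcal T_0\|_{I_j}^2\lesssim R$.

Since $\eta_{j+1}=2\eta_j$, Lemma 5.2(b) gives
$$\|\mathcal U-\mathcal T_0\|_{I_{j+1}}^2\le8\|\mathcal U-\mathcal T_0\|_{I_j}^2+CH .$$
By Jensen's inequality, $\|\mathcal F-\mathcal T\|_{I_{j+1}}^2\lesssim R$. On the first block, $\|\mathcal F-\mathcal T\|_{I_0}^2\le|I_0|\lesssim\ell/p\le R$.

Summing over the blocks gives $\|\mathcal F-\mathcal T\|_{\rm F}^2\lesssim\ell R$ with probability at least $1-1/D$. Lemma 5.1(b) now yields (5.2). ∎

Corollary 5.4 follows from (F3), with $\varepsilon=a/\sqrt D$.

### A.3 Proofs of Lemma 5.5 and Theorem 5.6

*Proof of Lemma 5.5.* Condition on the earlier blocks. Put $m=d^{K-1}$, $\mu=\eta p$ and
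$$\theta_0=\frac{\tau D}{r\eta}=\frac{\ell\sqrt D}\mu+\frac{\ell rm}\eta .$$
The hypothesis $\tau\le\eta_0\le1$ gives
$$\eta\gtrsim\frac{\ell r^2}d,\qquad\frac1\mu\le\frac{3\sqrt D}\ell,\qquad r^2\le d .\tag{A.1}$$
We apply (F1) and (F2) at most $CD$ times, with $t=C\ell$ large enough that the total failure probability is at most $D^{-2}$.

**Step 1: Decomposition.** Write $\mathcal Z^i=\mathcal T+\mathcal S^i+\mathcal W^i$, where
$$\mathcal S^i=\mathcal T\odot(\eta^{-1}\mathbf 1_{I_j^i}-\mathbf 1),\qquad\mathcal W^i=\eta^{-1}\mathbf 1_{I_j^i}\odot\Xi .$$
Fix a mode $k$, and denote the $d\times m$ unfoldings by $\boldsymbol T,\boldsymbol S_i,\boldsymbol W_i$. The matrix $\boldsymbol S_i$ is deterministic. By (F4) and Lemma 5.2(c), $\|\boldsymbol S_i\|^2\lesssim\theta_0$, and each column of $\boldsymbol S_i$ has squared norm at most $Cd/\eta\le Cd/\mu$.

The matrices $\boldsymbol W_i$ are independent. Their entries are independent, centered and bounded by $6/\mu$, with variances at most $9/(\eta\mu)$. Each column has at most $C\eta d$ positions in $I_j^i$. Each row has at most $C\eta m$ such positions, since it is a union of fibers of another mode. So the variances sum to at most $Cd/\mu$ in each column and $Cm/\mu$ in each row. By (F2) and (A.1), $\|\boldsymbol W_i\|^2\lesssim\ell m/\mu$.

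**Step 2: Products.** Let $\mathsf A_h$ be the set of positions of $I_j^i$ in row $h$. Let $\boldsymbol Q$ be independent of $\boldsymbol W_i$, with rows $\boldsymbol q_1,\dots,\boldsymbol q_m$ and at most $d$ columns. Applying (F2) to $\boldsymbol W_i\boldsymbol Q=\sum_{h,c}(\boldsymbol W_i)_{hc}\boldsymbol e_h\boldsymbol q_c^\top$ gives
$$\|\boldsymbol W_i\boldsymbol Q\|^2\lesssim\frac{\ell d}\mu\|\boldsymbol Q\|^2+\frac\ell{\eta\mu}\max_h\sum_{c\in\mathsf A_h}\|\boldsymbol q_c\|_2^2+\frac{\ell^2}{\mu^2}\max_c\|\boldsymbol q_c\|_2^2 .\tag{A.2}$$

First take $\boldsymbol Q=\boldsymbol V$, an orthonormal basis of the row space of $\boldsymbol T$. By (A.1),
$$\|\boldsymbol W_i\boldsymbol V\|^2\lesssim\frac{\ell d}\mu+\frac{\ell r}{\eta\mu}+\frac{\ell^2}{\mu^2}\lesssim\theta_0 .$$

Next take $\boldsymbol Q=\boldsymbol W_{i'}^\top$ or $\boldsymbol Q=\boldsymbol S_{i'}^\top$, with $i'\ne i$. Step 1 gives $\|\boldsymbol Q\|^2\lesssim\ell m/\mu+\theta_0$. Using (F1) for the squared entries in the first case, and the column bound in the second, we also get
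$$\max_c\|\boldsymbol q_c\|_2^2\lesssim\frac d\mu+\frac\ell{\mu^2}\lesssim D,\qquad\max_h\sum_{c\in\mathsf A_h}\|\boldsymbol q_c\|_2^2\lesssim\frac{\eta D}\mu+\frac\ell{\mu^2}\lesssim\frac{\eta D}\mu .$$
Then (A.2) gives $\|\boldsymbol W_i\boldsymbol Q\|^2\lesssim\ell^2D/\mu^2+\ell d\theta_0/\mu\lesssim\theta_0^2$.

With $\boldsymbol\Delta_i=\boldsymbol S_i+\boldsymbol W_i$, we have shown that
$$\|\boldsymbol\Delta_i\boldsymbol V\|^2\lesssim\theta_0,\qquad\|\boldsymbol\Delta_1\boldsymbol\Delta_2^\top\|\lesssim\theta_0 .$$

**Step 3: The filters.** For a unit vector $\boldsymbol x$, and $C_1$ large enough,
$$\big|\boldsymbol x^\top\boldsymbol G_k\boldsymbol x-\|\boldsymbol T^\top\boldsymbol x\|_2^2\big|\le C\sqrt{\theta_0}\,\|\boldsymbol T^\top\boldsymbol x\|_2+C\theta_0\le\tfrac12\|\boldsymbol T^\top\boldsymbol x\|_2^2+\theta .$$
Thus
$$\tfrac12\boldsymbol T\boldsymbol T^\top-\theta\boldsymbol I\preceq\boldsymbol G_k\preceq\tfrac32\boldsymbol T\boldsymbol T^\top+\theta\boldsymbol I .$$
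The upper bound shows that the contraction $\boldsymbol P_k=g(\boldsymbol G_k)$ has rank at most $r$. So $\tilde{\mathcal F}$ has Tucker rank at most $r$. The lower bound gives
$$(\boldsymbol I-\boldsymbol P_k)\boldsymbol T\boldsymbol T^\top(\boldsymbol I-\boldsymbol P_k)\preceq2(\boldsymbol I-\boldsymbol P_k)(\boldsymbol G_k+\theta\boldsymbol I)(\boldsymbol I-\boldsymbol P_k)\preceq6\theta\boldsymbol I ,$$
and hence $\|(\boldsymbol I-\boldsymbol P_k)\boldsymbol T\|_{\rm F}^2\le6r\theta$.

**Step 4: The error.** Let $\boldsymbol P=\boldsymbol P_1\otimes\cdots\otimes\boldsymbol P_K$, acting on tensors. Telescoping over the modes gives $\|\boldsymbol P\mathcal T-\mathcal T\|_{\rm F}^2\le6K^2r\theta$. Also $\|\boldsymbol P\mathcal S^3\|_{\rm F}^2\le r\|\mathcal S^3_{(1)}\|^2\lesssim r\theta_0$.

Finally, $\boldsymbol P$ is independent of $\mathcal W^3$ and $\|\boldsymbol P\|_{\rm F}^2\le r^K$. The vector case of (F2) gives
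$$\|\boldsymbol P\mathcal W^3\|_{\rm F}^2\lesssim\frac{\ell r^K}{\eta\mu}+\frac{\ell^2}{\mu^2}\lesssim r\theta_0 ,$$
because $r^K/\eta\lesssim r^{K-2}d\le r\sqrt D$ by (A.1). Since $\theta\lesssim\theta_0$ and $r\theta_0=3\tau D/\eta_j$, the lemma follows. ∎

*Proof of Theorem 5.6.* Constants may now depend on $J$. The bound is trivial if $\tau$ exceeds a positive constant. Since $\tau\ge1/d$, we may assume that $\tau\le2^{-J-1}$ and that $d$ is large. Put
$$\gamma=\lfloor\tau^{-1/(J+1)}\rfloor\ge2,\qquad\eta_j=\frac{\gamma^j}{1+\gamma+\dots+\gamma^J}.$$
Then $\tau\le\gamma^{-J-1}\le\eta_0\le\gamma^{-J}\lesssim\tau^{J/(J+1)}$. Also $\eta_0N\ge\ell\sqrt D\ge C_0\ell$ and $\eta_0d\ge\ell$.

Let $\mathrm{clip}$ denote entrywise projection onto $[-1,1]$. Let $\mathsf N$ be the clipped image of a $1$-net of the tensors with Tucker rank at most $r$ and Frobenius norm at most $18D$. By (F3), $H\lesssim(r^K+rd)\ell\lesssim\tau D$. Fix a partition from Lemma 5.2.

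**The rule.** Suppose the polynomials on $I_0,\dots,I_j$ have been defined. Regard (5.1) and (5.4) as functions of an arbitrary $\mathcal X$ in the cube of radius $2$. The entries of $\mathcal Z^i$ are bounded by $6/\mu\le18\sqrt D$. So $\|\mathcal Z^i\|_{\rm F}\le18D$ and $\|\boldsymbol G_k\|\le M:=324D^2$.

The functions $g$ and $\mathrm{clip}$ are $1$-Lipschitz. Their Bernstein polynomials of degree $q$ on $[-M,M]$ approximate them within $M/\sqrt q$. On that interval these polynomials take values in $[0,1]$ and $[-1,1]$, respectively, and the second is odd.

For $\omega\in I_{j+1}$, let $f_\omega$ be $\mathrm{clip}(\tilde{\mathcal F})_\omega$ with both functions replaced by their Bernstein polynomials. Since $\mathcal Z^3$ is odd in $\mathcal X$ and each $\boldsymbol G_k$ is even, $f_\omega$ is odd. On the cube it is bounded by $1$, and for $q=D^C$,
$$|f_\omega-\mathrm{clip}(\tilde{\mathcal F})_\omega|\le(18KD+1)M/\sqrt q\le1/D .$$

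**The size.** The entries of $\boldsymbol G_k$ are quadratic in $\mathcal Z$. The entries of its first $q$ powers have layered programs of size $D^C$. By the closure properties in Sec. 2.2, $f_\omega$ has a program of size $D^C$ in the entries of $\mathcal Z$. Substituting (5.1) shows that each block multiplies the program size by at most $D^C$, and there are $J$ blocks to predict.

If $p$ is rational, all constants in these programs are rational of polynomial bit length. Take $\delta$ to be a power of two in $[\sigma/(2D),\sigma/D]$. Theorem 4.3 then gives the claims about $\Phi$ and $\lambda_0$.

**The error.** With probability at least $1-1/D$, the conclusion of Lemma 5.5 holds for every $j<J$. On this event, both $\mathrm{clip}(\tilde{\mathcal F})$ and $\mathcal T$ lie within Frobenius distance $1$ of $\mathsf N$. Lemma 5.2(b) gives
$$\|\mathcal F-\mathcal T\|_{I_{j+1}}^2\lesssim\eta_{j+1}\|\tilde{\mathcal F}-\mathcal T\|_{\rm F}^2+H\lesssim\gamma\tau D\le\tau^{J/(J+1)}D .$$
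The first block contributes at most $|I_0|\lesssim\eta_0D\lesssim\tau^{J/(J+1)}D$. Summing and applying Lemma 5.1(b) proves (5.5). ∎

### A.4 Proof of Proposition 5.7

Write the penalty as $\sum_iw_iR_i$ with $w_i>0$, normalized as follows. For a matricization, $R_i$ is the nuclear norm divided by the square root of the shorter side. For a TNN, $R_i$ is the sum of its $d^2$ singular values divided by $d$. In both cases $R_i\le\|\cdot\|_{\rm F}$.

By Hoeffding's inequality and a union bound, there is $\boldsymbol x\in\{\pm1\}^d$ with $\|\boldsymbol U\boldsymbol x\|_\infty\lesssim\sqrt\ell$ for each of the tube transforms $\boldsymbol U$. Let $\mathcal T=a\,\boldsymbol x^{\otimes K}$.

Every matricization of $\mathcal T$ has spectral norm $\|\mathcal T\|_{\rm F}$ and shorter side at most $d^{\lfloor K/2\rfloor}$. Every transformed slice has spectral norm at most $C\sqrt{\ell/d}\,\|\mathcal T\|_{\rm F}$. By the duality of the nuclear and spectral norms,
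$$\langle\mathcal L,\mathcal T\rangle\lesssim\sqrt{\ell D/n_0}\;\|\mathcal T\|_{\rm F}\,R_i(\mathcal L)\qquad\text{for all }i\text{ and }\mathcal L .$$

The tensor $\mathcal Y$ is feasible and has zero loss, so $\sum_i w_iR_i(\hat{\mathcal L})\le\sum_i w_i\|\mathcal Y\|_{\rm F}$. Hence some $i$ has $R_i(\hat{\mathcal L})\le b\sqrt{|\Omega|}$. Inserting this in
$$\|\hat{\mathcal L}-\mathcal T\|_{\rm F}^2\ge a^2D-2\langle\hat{\mathcal L},\mathcal T\rangle$$
completes the proof. ∎

## B Proofs of the Results in Sec. 4

*Proof of Lemma 4.2.* Let $\boldsymbol A$ be $n\times n$. The matrix $\boldsymbol M(x_0)$ has rank $n$. Let $\boldsymbol U\boldsymbol\Sigma\boldsymbol V^\top$ be its compact singular value decomposition. Its unit left and right null vectors $\boldsymbol y,\boldsymbol z$ can be taken to be positive multiples of $(-\boldsymbol A^{-\top}\boldsymbol w,1)$ and $(-\boldsymbol A^{-1}\boldsymbol v,1)$. Their last coordinates are therefore at least $2/\sqrt5$. It follows that the last rows of $\boldsymbol U$ and $\boldsymbol V$ have norm at most $1/\sqrt5$.

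The matrix $\boldsymbol O=\boldsymbol U\boldsymbol V^\top+\operatorname{sign}(x-x_0)\,\boldsymbol y\boldsymbol z^\top$ has spectral norm one. Hence
$$\|\boldsymbol M(x)\|_*\ge\langle\boldsymbol O,\boldsymbol M(x)\rangle=\|\boldsymbol M(x_0)\|_*+(x-x_0)O_{n+1,n+1}\ge\|\boldsymbol M(x_0)\|_*+\big(\tfrac45-\tfrac15\big)|x-x_0| .\qquad∎$$

*Proof of Theorem 4.3.* Let $\hat{\mathcal L}$ be feasible, with objective value within $\lambda^2$ of the minimum.

**Step 1: The observed entries.** The tensor $\mathcal Y$ is feasible, has zero loss, and satisfies $\|\mathcal Y\|_\Phi\le\Lambda D^2$. Therefore
$$\|\hat{\mathcal L}-\mathcal Y\|_\Omega\le\xi:=\sqrt{2\lambda\Lambda D^2+2\lambda^2}.$$
Take $\lambda_0$ small enough that $\xi\le\delta/(2D)$.

**Step 2: A comparison tensor.** Start from $\mathrm{Imp}_\Omega(\hat{\mathcal L})$. By (4.3) and Step 1, the sum of its entries over $I_0$ has magnitude at least $\delta/2$. Let $u\in\{\pm1\}$ be the sign of that sum. Define $\mathcal X^\circ$ by replacing the entry at $o$ with $2u$.

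No $f_\omega$ depends on that entry, because $o\in I_J$. The tensor $\mathcal X^\circ$ is feasible. It agrees with $\hat{\mathcal L}$ on $\Omega$, because $o\notin\Omega$. The two tensors thus have the same loss, and
$$\|\hat{\mathcal L}\|_\Phi-\|\mathcal X^\circ\|_\Phi\le\lambda .\tag{B.1}$$

**Step 3: One slice.** Put $\mathcal H=\hat{\mathcal L}-\mathcal X^\circ$. Fix $\omega$, and let $\mathcal X'$ be $\mathcal X^\circ$ with its entry at $\omega$ replaced by $\hat{\mathcal L}_\omega$. We claim that
$$\|\Psi_\omega(\mathcal X')\|_*\ge\|\Psi_\omega(\mathcal X^\circ)\|_*+|\mathcal H_\omega| .\tag{B.2}$$
There are four cases.

- If $\omega\in\Omega$, then $\mathcal H_\omega=0$ and $\mathcal X'=\mathcal X^\circ$.
- If $\omega\in I_0\setminus\Omega$, then $\mathcal X^\circ_\omega=0$, and (B.2) is an equality.
- If $\omega=o$, put $y=4\delta^{-1}\sum_{I_0}\mathcal X^\circ_\nu$. Then $uy\ge2$, so $|x-y|=|2u-y|+|x-2u|$ for every $x\in[-2,2]$.
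- Otherwise, the upper left block of $\frac12\Psi_\omega(\mathcal X^\circ)$ equals $\kappa^2u\big(\boldsymbol I-\boldsymbol E_\omega(1,u\mathcal X^\circ)\big)$. The hypotheses of Lemma 4.2 hold by the choice of $\kappa$. By (2.1) and oddness, $x_0=u\,f_\omega(u\mathcal X^\circ)=f_\omega(\mathcal X^\circ)=\mathcal X^\circ_\omega$. The lemma gives (B.2), since $2\cdot\frac35\ge1$.

Apart from the entry at $\omega$, the slice $\Psi_\omega$ involves only entries of lower level. The triangle inequality and (B.2) give
$$\|\Psi_\omega(\hat{\mathcal L})\|_*-\|\Psi_\omega(\mathcal X^\circ)\|_*\ge|\mathcal H_\omega|-\Lambda\sum_{\mathrm{lev}(\nu)<\mathrm{lev}(\omega)}|\mathcal H_\nu| .\tag{B.3}$$

**Step 4: Summation.** Multiply (B.3) by $\rho^{\mathrm{lev}(\omega)}$ and sum over $\omega$. The coefficient of $|\mathcal H_\nu|$ on the right is at least
$$\rho^{\mathrm{lev}(\nu)}(1-\Lambda D\rho)\ge\tfrac12\rho^{J+1}.$$
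With (B.1), this yields $\|\mathcal H\|_1\le2\lambda\rho^{-J-1}$.

Let $\Lambda_1\ge1$ be a common Lipschitz constant of the $f_\omega$ on the cube, with respect to $\|\cdot\|_\infty$. Induction over the blocks gives $\|\mathrm{Imp}_\Omega(\hat{\mathcal L})-\mathrm{Imp}_\Omega(\mathcal Y)\|_\infty\le\Lambda_1^J\xi$. Hence, for $\omega\ne o$,
$$\big|\hat{\mathcal L}_\omega-\mathrm{Imp}_\Omega(\mathcal Y)_\omega\big|\le2\lambda\rho^{-J-1}+\Lambda_1^J\xi .$$
The right side does not depend on $\Omega$ or $\mathcal Y$, and it is at most $\delta$ when $\lambda_0$ is small enough.

**Step 5: Size and bit length.** There are $D$ slices, each of side at most $s+1$. Let $h\ge2$ be an integer that bounds the magnitudes of the program constants. A program has at most $2^s$ paths between any two vertices, and each has weight at most $h^s$ in magnitude on the cube. So we may take $\kappa=\Lambda_1=2s(2h)^s$. We may take $\Lambda$ to be one plus the sum of the absolute values of all coefficients of the $\Psi_\omega$. Since $J\le D$, the weights in (4.2) have polynomial bit length. The conditions in Steps 1 and 4 then hold with a $\lambda_0$ of polynomial bit length. ∎
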